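\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{counterexample}[theorem]{Counterexample}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal E}

\begin{document}
\title{Identifiability and Stability of the Distance to a Measure\\ at a Single Mass Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distance to a measure (DTM) is the root mean square distance from a query point to the nearest fraction $m$ of the data. The gradient of its square is, up to a constant factor, the nearest-neighbor mean-shift field. We settle whether this function, at a single value of $m$, determines the data distribution. It does not: for every $m$ and in every dimension, two distinct densities of any prescribed finite smoothness share the same DTM. One additional statistic, the radius of the neighborhood, restores identifiability exactly when $m\le1/2$. This holds in every dimension for all Borel probability measures whose atoms have mass less than $m$. The proof identifies the two statistics with Cauchy data for a wave equation on the space of balls. For compactly supported measures, the same equation bounds the energy distance by an explicit constant times the uniform errors in the two statistics. No density is required, and the linear dependence is optimal.
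\end{abstract}

\section{Introduction}

\subsection{Neighborhoods of fixed mass}

Nearest-neighbor methods choose the size of a neighborhood so that it holds a prescribed share of the data. For a probability measure $\mu$ on $\R^d$ and a mass parameter $m\in(0,1)$, the neighborhood of $x$ has radius
\[
r_\mu(x):=\min\{\rho\ge0:\mu(\overline B(x,\rho))\ge m\}.
\]
Let $\mu_x$ be the restriction of $\mu$ to the open ball of this radius, plus the multiple of its restriction to the boundary that brings the total mass to $m$. The local mean and the distance to the measure are defined by
\begin{equation}\label{eq:def}
M_\mu(x):=\frac1m\int y\,\mu_x(dy),
\qquad
D_\mu(x)^2:=\frac1m\int|x-y|^2\,\mu_x(dy).
\end{equation}
For an empirical measure on $n$ points and $m=k/n$, these three quantities are the distance to the $k$-th nearest neighbor, the average of the $k$ nearest neighbors, and the root mean square distance to them.

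The DTM was introduced by Chazal, Cohen-Steiner, and M\'erigot \cite{ccm11}. It is used in robust topological inference \cite{chazal18}, anomaly detection \cite{gu19}, and the comparison of data sets \cite{brecheteau17}. The vector $M_\mu(x)-x=-\frac12\nabla D_\mu^2(x)$ is the population form of the nearest-neighbor mean shift \cite{fukunaga75}. In these applications one fixes $m$ and works with the resulting function in place of $\mu$.

\subsection{Problem formulation and main results}

Br\'echeteau \cite[Section~2]{brecheteau17} records the question of whether a measure can be recovered from its DTM. If all mass parameters are available, recovery is elementary: differentiating $mD_\mu^2$ in $m$ gives $r_\mu^2$, and hence the mass of every ball. We study a single fixed $m$.
\begin{enumerate}[label=(Q\arabic*)]
\item \emph{Identifiability from the DTM.} Does $D_\mu=D_\nu$ imply $\mu=\nu$, at least for regular densities?
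\item \emph{Identifiability with the radius.} For which $m$ do $D_\mu$ and $r_\mu$ together determine $\mu$?
\item \emph{Stability.} How do errors in these functions control the distance between the distributions?
\end{enumerate}

The answer to (Q1) is negative for every $m$ and every $d$ (Counterexample~\ref{cex:line} and Theorem~\ref{thm:negative}). For (Q2), the threshold is $m=1/2$ in every dimension. At or below it, the radius and either the DTM or the local mean determine every measure that has no atom of mass at least $m$ (Theorem~\ref{thm:ident}). Above it, they do not even determine the standard Gaussian (Counterexample~\ref{cex:half}). For (Q3), we prove a Lipschitz bound in the energy distance for compactly supported measures, including empirical measures (Theorem~\ref{thm:stab}).

\subsection{Related work}

The stability theory of the DTM runs from the measure to the function. The DTM is Lipschitz with respect to the Wasserstein distance \cite{ccm11}, and its sampling error is well understood \cite{cmm16,chazal18}. In the inverse direction, discrete measures were considered by Buchet \cite{buchet14}, and Br\'echeteau \cite{brecheteau17} studied the discriminating power of the distribution of DTM values. We know of no earlier identifiability theorem or inverse stability bound for general measures at one mass parameter.

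For Gaussian and Mat\'ern kernels of fixed bandwidth, Lee and Chun \cite{lee26} proved that the mean-shift field identifies the measure. They pass to a companion potential, whose gradient is the centered first moment, and use a second-order equation for it to obtain a divergence identity. We use this device as well. Our potential is the Epanechnikov shadow of the flat kernel \cite{cheng95}. Its equation is hyperbolic, and the bandwidth depends on the unknown measure.

The Euler--Poisson--Darboux equation for spherical means is classical \cite{john55}, and wave equations have been used to invert spherical means with restricted centers and unrestricted radii \cite{finch04}. Here only one radius is observed at each center. Our stability proof uses Alinhac's ghost weight \cite{alinhac01} and a weighted form of the gradient estimate for convex functions in \cite{ccm10}.

\section{Notation and preliminary facts}

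We write $B(x,\rho)$ for the open ball and $H_{\omega,s}:=\{y:\omega\cdot y>s\}$ for an open half-space. The unit sphere carries its surface measure $d\omega$, of total mass $|\Sp|$. The volume of the unit ball of $\R^d$ is $v_d$, with $v_0=1$. Throughout, $\gamma:=d+1$. The following known facts will be needed.
\begin{enumerate}[label=(F\arabic*)]
\item The functions $r_\mu$ and $D_\mu$ are $1$-Lipschitz, $r_\mu(x)\to\infty$ as $|x|\to\infty$, and $r_\mu(x)=0$ exactly when $\mu(\{x\})\ge m$. Among measures $\mu'\le\mu$ of mass $m$, the measure $\mu_x$ minimizes $\int|x-y|^2\mu'(dy)$. Hence $\psi_\mu:=(|x|^2-D_\mu^2)/2$ is convex with $\nabla\psi_\mu=M_\mu$ a.e. Displaying the mass parameter, $mD_{\mu,m}^2=\int_0^m r_{\mu,l}^2\,dl$. See \cite{ccm11}.
\item Two probability measures that agree on $H_{\omega,s}$ for every $\omega$ and almost every $s$ are equal (Cram\'er--Wold). For measures with finite first moments, the energy distance
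\[
\En(\mu,\nu):=-\iint|y-y'|\,(\mu-\nu)(dy)\,(\mu-\nu)(dy')
\]
satisfies \cite{szekely13}
\[
v_{d-1}\En(\mu,\nu)=\int_{\Sp}\int_\R\bigl(\mu(H_{\omega,s})-\nu(H_{\omega,s})\bigr)^2\,ds\,d\omega .
\]
\item Let $C_b^s(\R)$ be the bounded H\"older space. A Fourier multiplier with symbol of order $-q$ maps $C_b^s$ to $C_b^{s+q}$ when $s$ and $s+q$ are positive nonintegers. Its norm is controlled by finitely many symbol seminorms \cite[Chapter~VI]{stein93}.
\end{enumerate}

\section{Identifiability}

\subsection{Failure of identifiability from the DTM alone}

We begin on the line, where an explicit perturbation of the uniform law leaves the DTM unchanged.

\begin{counterexample}[The uniform law]\label{cex:line}
For every $m\in(0,1)$, there is a nonconstant smooth positive density on $[0,1]$ with the same DTM as the uniform density.
\end{counterexample}

\begin{proof}
For a law with quantile function $Q$, (F1) gives
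\[
mD(x)^2=\min_{0\le u\le1-m}\int_u^{u+m}(x-Q)^2 .
\]
Thus $D$ depends only on the image of the curve $\Gamma_Q(u):=\int_u^{u+m}(Q,Q^2)$. We perturb $Q_0(u)=u$ so that this curve is merely reparametrized.

Set $n=\lceil1/m\rceil-1$ and $A_\pm=1\pm\frac m2\frac{d}{du}$. For $\beta\in C_c^\infty((0,1-nm))$, define
\[
q(u):=\sum_{j=0}^n(A_-^{n-j}A_+^j\beta)(u-jm),
\qquad
\chi(u):=\sum_{j=0}^{n-1}(A_-^{n-1-j}A_+^j\beta)(u-jm).
\]
On $[0,1-m]$ we have $q(u)=A_-\chi(u)$ and $q(u+m)=A_+\chi(u)$. For small $\beta$, the maps $Q(u)=u+q(u)$ and $\theta(u)=u+\chi(u)$ are increasing diffeomorphisms of $[0,1]$ and $[0,1-m]$, respectively. Moreover,
\[
\Gamma_Q'(u)=\bigl(Q(u+m)-Q(u)\bigr)\bigl(1,\,Q(u+m)+Q(u)\bigr)
=m\theta'(u)\bigl(1,\,2\theta(u)+m\bigr),
\]
which is the derivative of $\Gamma_{Q_0}\circ\theta$.

The two curves have the same initial point if $\int_0^mq=0$ and $\int_0^m(2uq+q^2)=0$. Take $\beta=s\beta_0''+t\beta_0'$, where $\beta_0$ is a bump function of integral one. The first condition then holds, and the second reads $-2t+\int(A_-^n\beta)^2=0$. By the implicit function theorem it has a solution $t=O(s^2)$. For small $s\ne0$ we have $q\ne0$, since $A_-$ is injective on compactly supported functions.
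\end{proof}

Placing these two laws on a segment of $\R^d$ adds the same term to both squared DTMs. This gives atomless, compactly supported examples in every dimension. The failure also occurs for full-dimensional distributions.

\begin{theorem}[Nonidentifiability for positive densities]\label{thm:negative}
Let $d\ge2$, $m\in(0,1)$, and $N\in\mathbb N$. There are distinct probability measures $\mu,\nu$ on $\R^d$, with everywhere positive radial $C^N$ densities and finite third moments, such that $D_\mu=D_\nu$ and $M_\mu=M_\nu$ on $\R^d$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

In particular, the attraction--repulsion field $M_\mu-M_\nu$ built from nearest-neighbor means can vanish identically while $\mu\ne\nu$. This cannot happen for the fixed-bandwidth kernels of \cite{lee26}.

\subsection{An energy identity on the space of balls}

To answer (Q2), we treat the radius of a ball as a time variable. For a finite signed measure $f$ and $\rho>0$, set
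\[
U(x,\rho):=\frac12\int(\rho^2-|x-y|^2)_+\,f(dy).
\]
This potential is locally Lipschitz. We always use the following representatives of its derivatives:
\begin{equation}\label{eq:derivs}
U_\rho=\rho f(B(x,\rho)),
\qquad
\nabla U=\int_{B(x,\rho)}(y-x)\,f(dy).
\end{equation}
Suppose $f$ has a smooth density, and let $I$ be its integral over the boundary of $B=B(x,\rho)$. Then $U_{\rho\rho}=f(B)+\rho I$ and $\Delta U=-d\,f(B)+\rho I$. Hence
\begin{equation}\label{eq:wave}
U_{\rho\rho}-\Delta U=\frac\gamma\rho\,U_\rho .
\end{equation}

For the rest of this subsection, $r:\R^d\to(0,\infty)$ is a $1$-Lipschitz function tending to infinity at infinity, and $B_x:=B(x,r(x))$. Where $r$ is differentiable, define a nonnegative quadratic form on compactly supported signed measures by
\[
\mathcal J_x(\lambda):=(1-|\nabla r|^2)\,r^2\lambda(\R^d)^2+\Bigl|\int(y-x+r\nabla r)\,\lambda(dy)\Bigr|^2 .
\]
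Here $r$ and $\nabla r$ are evaluated at $x$. With $E:=U_\rho^2+|\nabla U|^2$, the energy flux through the graph of $r$ is
\begin{equation}\label{eq:flux}
J_f(x):=\mathcal J_x(f|_{B_x})=\bigl(E+2U_\rho\nabla U\cdot\nabla r\bigr)\big|_{\rho=r(x)} .
\end{equation}
A singular measure may charge $\partial B_x$ for every $x$, as an empirical measure does when $r$ is its nearest-neighbor radius. The next lemma shows that the flux does not see this mass.

\begin{lemma}[Boundary mass]\label{lem:boundary}
Let $\pi$ be a finite positive measure. For almost every $x$, either $\pi(\partial B_x)=0$, or $|\nabla r(x)|=1$ and $\pi|_{\partial B_x}$ is concentrated at $x-r(x)\nabla r(x)$. At such $x$, adding a finite signed measure that is absolutely continuous with respect to $\pi|_{\partial B_x}$ does not change the value of $\mathcal J_x$.
\end{lemma}

\begin{proof}
Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Thus, for each $y$, we have $r\nabla r=x-y$ for almost every $x$ with $r(x)=|x-y|$. By Fubini's theorem, for almost every $x$ this identity holds for $\pi$-almost every $y\in\partial B_x$. Both assertions follow.
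\end{proof}

\begin{proposition}[Weighted energy identity]\label{prop:energy}
For every finite signed measure $f$, every $T>0$, and every locally Lipschitz function $w$ on $\R^d\times(0,\infty)$,
\begin{equation}\label{eq:energy}
\begin{aligned}
\int_{\{r<T\}}(wE)(x,T)\,dx
&=\int_{\{r<T\}}w(x,r(x))J_f(x)\,dx\\
&\quad+\iint_{r(x)<\rho<T}\Bigl[w_\rho E-2U_\rho\nabla w\cdot\nabla U+\frac{2\gamma}{\rho}wU_\rho^2\Bigr]d\rho\,dx .
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
The region of integration is bounded and stays away from $\rho=0$. First let $f$ and $w$ be smooth. By \eqref{eq:wave}, the bracket equals
\[
\partial_\rho(wE)-2\nabla\cdot(wU_\rho\nabla U).
\]
The vector field $x\mapsto\int_{\min\{r(x),T\}}^TwU_\rho\nabla U\,d\rho$ is Lipschitz and compactly supported, so its divergence has integral zero. This gives
\[
\iint_{r<\rho<T}\nabla\cdot(wU_\rho\nabla U)\,d\rho\,dx
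=\int_{\{r<T\}}(wU_\rho\nabla U)\big|_{\rho=r}\cdot\nabla r\,dx .
\]
Integrating $\partial_\rho(wE)$ in $\rho$ and using \eqref{eq:flux} proves the identity. Mollifying $w$ extends it to locally Lipschitz weights.

For general $f$, apply the identity to its mollifications. All integrands are uniformly bounded. The quantities in \eqref{eq:derivs} converge whenever $|f|(\partial B(x,\rho))=0$. This holds for almost every $(x,\rho)$, and also for almost every $x$ at $\rho=T$.

For the flux, use Lemma~\ref{lem:boundary} with $\pi=|f|$. Convergence is clear in its first alternative. In the second, the first term of $\mathcal J_x$ vanishes, and $y\mapsto\mathbf 1_{B_x}(y)(y-x+r\nabla r)$ is continuous $|f|$-almost everywhere. The flux therefore converges for almost every $x$, and dominated convergence completes the proof.
\end{proof}

\subsection{Identifiability from the radius and the local mean}

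The argument has two stages. The energy identity carries agreement from the observed balls to all larger balls. Passing to half-spaces and taking complements then recovers the measure. Only the second stage restricts $m$.

\begin{theorem}[Identifiability at a single mass parameter]\label{thm:ident}
Let $m\in(0,1/2]$, and let $\mu,\nu$ be Borel probability measures on $\R^d$. Suppose $\mu$ has no atom of mass at least $m$ and $r_\mu=r_\nu$. If $M_\mu=M_\nu$ almost everywhere, in particular if $D_\mu=D_\nu$, then $\mu=\nu$.
\end{theorem}

\begin{proof}
Set $r=r_\mu$ and $f=\mu-\nu$. By (F1), $r$ satisfies the assumptions of the preceding subsection. We have
\begin{equation}\label{eq:sandwich}
\mu|_{B_x}\le\mu_x\le\mu|_{\overline B_x},
\qquad
\nu|_{B_x}\le\nu_x\le\nu|_{\overline B_x}.
\end{equation}
Lemma~\ref{lem:boundary} with $\pi=\mu+\nu$ therefore gives
\[
J_f(x)=\mathcal J_x(\mu_x-\nu_x)=m^2|M_\mu(x)-M_\nu(x)|^2=0\qquad\text{a.e.}
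\]
Choose $w=\rho^{-2\gamma}$ in \eqref{eq:energy}. The bracket becomes $-2\gamma\rho^{-2\gamma-1}|\nabla U|^2\le0$. Since $T$ is arbitrary, $E=0$ almost everywhere on the open set $\{\rho>r(x)\}$. The locally Lipschitz function $U$ is thus locally constant there. By \eqref{eq:derivs} and left continuity in $\rho$,
\begin{equation}\label{eq:balls}
\mu(B(x,\rho))=\nu(B(x,\rho))\qquad\text{whenever }\rho>r(x).
\end{equation}

The balls $B((T+s)\omega,T)$ increase to $H_{\omega,s}$ as $T\to\infty$. If either measure gives this half-space mass greater than $m$, the same is true of these balls for large $T$. By \eqref{eq:sandwich}, their radii then exceed the value of $r$ at their centers. Hence \eqref{eq:balls} gives $f(H_{\omega,s})=0$.

Fix $\omega$ and discard the countably many $s$ for which $\mu+\nu$ charges $\partial H_{\omega,s}$. For the remaining $s$, we have $f(H_{\omega,s})=-f(H_{-\omega,-s})$. If either measure gives either side mass greater than $m$, both quantities vanish. Otherwise, since $m\le1/2$, both measures give both sides mass exactly $1/2$, and they vanish again. Now (F2) yields $\mu=\nu$.
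\end{proof}

Since $r_\mu^2$ is a derivative of $mD_\mu^2$ in $m$, the theorem also reduces the range of mass parameters needed when only the DTM is observed.

\begin{corollary}[Infinitely many mass parameters]
Let $\mu$ be atomless and $m_0>0$. If $D_{\mu,m}=D_{\nu,m}$ for infinitely many $m\in[m_0,1/2]$, then $\mu=\nu$.
\end{corollary}

\begin{proof}
Choose a strictly monotone sequence of such parameters, with limit $m$. By the integral formula in (F1), $D_{\mu,m}=D_{\nu,m}$. Taking difference quotients shows that $r_{\mu,l}$ and $r_{\nu,l}$ have the same one-sided limit $r$ as $l\to m$ from the side of the sequence. This function is positive and $1$-Lipschitz, tends to infinity, and satisfies \eqref{eq:sandwich}. These are the only properties of $r$ used in the preceding proof.
\end{proof}

\subsection{Sharpness of the hypotheses}

Theorem~\ref{thm:negative} shows that the radius cannot be omitted from Theorem~\ref{thm:ident}. We now check the other hypotheses.

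\begin{counterexample}[Failure above one half]\label{cex:half}
Let $m>1/2$, and let $\mu$ be the standard Gaussian on $\R^d$. There is a probability measure $\nu\ne\mu$ with a smooth positive density such that $(r_\nu,M_\nu,D_\nu)=(r_\mu,M_\mu,D_\mu)$.
\end{counterexample}

\begin{proof}
Choose $\delta>0$ with $\mu(H_{\omega,-\delta})<m$. A ball that omits a point of $B(0,\delta)$ lies in some $H_{\omega,-\delta}$, so every ball of mass $m$ contains $B(0,\delta)$. Add to the Gaussian density a small nonzero function in $C_c^\infty(B(0,\delta))$ whose moments of degree at most two vanish. Each of these balls keeps its mass and its first two moments.
\end{proof}

\begin{remark}[Heavy atoms and the radius alone]
For $m<1/2$ and $y\ne z$, the measures $t\delta_y+(1-t)\delta_z$ with $t\in[m,1-m]$ all have $r=D=\operatorname{dist}(\cdot,\{y,z\})$. A restriction on atoms is therefore needed.

The radius alone is also insufficient. With $n$ as in Counterexample~\ref{cex:line}, take a small $\beta\in C_c^\infty((0,1-nm))$ of integral zero. The density $1+\sum_{j=0}^n\beta(\cdot-jm)$ gives mass $m$ to every subinterval of $[0,1]$ of length $m$. It thus has the same radius function as the uniform law.
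\end{remark}

\section{Stability}

Throughout this section, $m\le1/2$, both $\mu$ and $\nu$ are supported in $\overline B(0,R)$, and $\mu$ has no atom of mass at least $m$. We set
\[
f:=\mu-\nu,\qquad r:=r_\mu,\qquad r_0:=\min r>0,\qquad K:=R/r_0 .
\]
Since $r(0)\le R$, we have $K\ge1$. We first bound the energy distance by the flux, and then bound the flux by the errors in the radius and the DTM.

\subsection{Control of the energy distance by the flux}

The weight $\rho^{-2\gamma}$ decays too fast to retain quantitative information about half-spaces. Compact support allows a weight comparable to $\rho^{-\gamma}$.

\begin{proposition}[Flux inequality]\label{prop:flux}
With the notation above,
\[
v_{d-1}\En(\mu,\nu)\le2(e^3K)^\gamma\int_{\R^d}r^{-\gamma}J_f\,dx .
\]
\end{proposition}

\begin{proof}
Let $q$ equal $-2\gamma$ on $(-\infty,-R]$, equal $0$ on $[R,\infty)$, and be affine in between. Set
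\[
h(\rho):=\gamma\int_\rho^\infty\min\{s^{-1},Rs^{-2}\}\,ds,
\qquad
w(x,\rho):=\rho^{-\gamma}e^{h(\rho)-q(\rho-|x|)} .
\]
For $\rho\ge r_0$ we have $\rho^{-\gamma}\le w\le(e^3K)^\gamma\rho^{-\gamma}$. With $G:=\nabla U+U_\rho\,x/|x|$, the bracket in \eqref{eq:energy} equals
\[
w\Bigl[\frac\gamma\rho\bigl(U_\rho^2-|\nabla U|^2\bigr)-q'|G|^2+h'E\Bigr].
\]
We claim that this is nonpositive almost everywhere. For $\rho\le R$, this follows from $h'=-\gamma/\rho$. If $|\rho-|x||>R$, the ball contains both supports or misses both, so $U_\rho=0$. In the remaining region, $q'=\gamma/R$ and
\[
\frac\gamma\rho\bigl(U_\rho^2-|\nabla U|^2\bigr)
\le\frac{2\gamma}\rho|U_\rho||G|
\le\frac\gamma R|G|^2+\frac{\gamma R}{\rho^2}U_\rho^2 .
\]
This proves the claim. Since $E\ge U_\rho^2$, Proposition~\ref{prop:energy} gives
\begin{equation}\label{eq:top}
T^{1-d}\int_{\{r<T\}}f(B(x,T))^2\,dx\le(e^3K)^\gamma\int r^{-\gamma}J_f\,dx .
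\end{equation}

Write $x=(T+s)\omega$ and set $s_*(\omega):=\sup\{s:\mu(H_{\omega,s})\ge m\}$. If $s<s_*(\omega)$, then $H_{\omega,s}$ contains a compact set of $\mu$-mass at least $m$. For large $T$ this set lies in the open ball $B(x,T)$, so $r(x)<T$. By Fatou's lemma, the lower limit of the left side of \eqref{eq:top} is at least
\[
\int_{\Sp}\int_{-\infty}^{s_*(\omega)}f(H_{\omega,s})^2\,ds\,d\omega .
\]
Since $m\le1/2$, almost every $(\omega,s)$ satisfies $s<s_*(\omega)$ or $-s<s_*(-\omega)$. The integrand is almost everywhere invariant under $(\omega,s)\mapsto(-\omega,-s)$. The last integral is therefore at least half of the integral in (F2).
\end{proof}

\begin{remark}[Evaluation on the balls of the data]
By \eqref{eq:flux},
\[
J_f\le2r^2f(B_x)^2+2\Bigl|\int_{B_x}(y-x)f(dy)\Bigr|^2 .
\]
The energy distance is thus controlled by the counts and first moments of a model $\nu$ inside the nearest-neighbor balls of the data $\mu$. Counts in such balls are used to evaluate generative models \cite{naeem20}. Our guarantee needs the first moments as well, and centers ranging over all of $\R^d$.
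\end{remark}

\subsection{Explicit stability of the inverse map}

When the radii differ, the flux also involves the $\nu$-mass of a thin shell. At a given center this mass need not be small. Its contribution becomes small after integration, because $|x-y|-r(x)$ is monotone along every ray from $y$.

\begin{theorem}[Lipschitz stability]\label{thm:stab}
Under the standing assumptions of this section,
\[
\En(\mu,\nu)\le\Bigl(\frac{20R}{r_0}\Bigr)^{2d+2}\bigl(\|r_\mu-r_\nu\|_\infty+\|D_\mu-D_\nu\|_\infty\bigr).
\]
\end{theorem}

\begin{proof}
Let $\eps$ be the sum of the two norms. If $\eps>r_0$, then $\En\le4R\le4K\eps$, so assume $\eps\le r_0$. Set $\zeta(x):=(R+|x|)^{-\gamma}$. Since $r(x)\ge\max\{r_0,|x|-R\}$,
\begin{equation}\label{eq:zeta}
r^{-\gamma}\le(3K)^\gamma\zeta,
\qquad
\int\zeta\,dx=\frac{|\Sp|}{dR}.
\end{equation}
Let $\lambda_x:=\nu|_{B_x}-\nu_x$. Lemma~\ref{lem:boundary} gives, almost everywhere,
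\begin{equation}\label{eq:split}
J_f(x)=\mathcal J_x(\mu_x-\nu_x-\lambda_x)\le2m^2|M_\mu-M_\nu|^2+2\mathcal J_x(\lambda_x).
\end{equation}

We first estimate the shell term. Write $x=y+\ell\omega$ with $\ell=|x-y|$. The measure $|\lambda_x|$ is dominated by the restriction of $\nu$ to $\{y:|\ell-r(x)|\le\eps\}$. By the Cauchy--Schwarz inequality,
\[
\mathcal J_x(\lambda_x)\le\int_{\{|\ell-r|\le\eps\}}\bigl[(r-\ell)^2+2r\ell(1-\omega\cdot\nabla r)\bigr]\,\nu(dy).
\]
For fixed $y$ and $\omega$, the function $\ell\mapsto\ell-r(y+\ell\omega)$ is nondecreasing. The integral of its derivative over the set where its value lies in $[-\eps,\eps]$ is therefore at most $2\eps$. On that set, $\ell\le2r$. Fubini's theorem, polar coordinates about $y$, and \eqref{eq:zeta} yield
\begin{equation}\label{eq:shell}
\int r^{-\gamma}\mathcal J_x(\lambda_x)\,dx
\le\eps^2\int r^{-\gamma}dx+2^{d+2}|\Sp|\eps
\le3(3K)^\gamma|\Sp|\eps .
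\end{equation}

For the other term, set $u:=\psi_\mu-\psi_\nu$. Then $|u|\le\eps(R+|x|)$, and both convex functions have gradients bounded by $R$. Their Laplacians are positive measures, and integration by parts gives, for either of them,
\[
\int(R+|x|)^{-d}\,\Delta\psi(dx)\le dR\int\zeta\,dx .
\]
A second integration by parts gives
\begin{equation}\label{eq:grad}
\begin{aligned}
\int\zeta|\nabla u|^2\,dx
&\le\int\zeta|u|\,(\Delta\psi_\mu+\Delta\psi_\nu)(dx)+\int|u||\nabla\zeta||\nabla u|\,dx\\
&\le(2d+2\gamma)R\eps\int\zeta\,dx\le6|\Sp|\eps .
\end{aligned}
\end{equation}
In both integrations, a cutoff at radius $L$ produces an error $O(1/L)$.

Since $\nabla u=M_\mu-M_\nu$ and $m\le1/2$, the bounds \eqref{eq:zeta}--\eqref{eq:grad} give
\[
\int r^{-\gamma}J_f\,dx\le9(3K)^\gamma|\Sp|\eps .
\]
Proposition~\ref{prop:flux} and $|\Sp|\le2dv_{d-1}$ now yield $\En\le36d(3e^3K^2)^\gamma\eps$. Finally, $36d\le6^\gamma$ and $18e^3<400$.
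\end{proof}

\begin{remark}[Optimality of the exponent]
Let $\mu$ be uniform on $n>1/m$ distinct points $y_i$, and let $\nu$ be its translate by $z$. By (F1), each of the two norms is at most $|z|$. On the other hand, pairing the terms $(i,j)$ and $(j,i)$ gives
\[
\En(\mu,\nu)=\frac2{n^2}\sum_{i,j}\bigl(|y_i-y_j-z|-|y_i-y_j|\bigr)\ge\frac{2|z|}n .
\]
Hence no bound of order $o(\eps)$ is possible.
\end{remark}

\section{Conclusion}

At a single mass parameter, the DTM and the nearest-neighbor mean-shift field lose information about the distribution, even among regular densities. Together with the neighborhood radius, they form Cauchy data for a wave equation and determine the mass of every larger ball. This identifies the distribution precisely in the range $m\le1/2$, with Lipschitz stability for compactly supported measures.

Our stability constant is exponential in the dimension, and we do not know the optimal dependence. The full-dimensional examples of Theorem~\ref{thm:negative} have polynomial tails, and we have not constructed compactly supported ones for $d\ge2$ and $m\le1/2$. We also do not know whether the DTMs at two suitable mass parameters suffice without the radius.

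\appendix
\section{Complete proof of nonidentifiability for positive densities}\label{app}

We perturb a radial density near the origin and cancel the effect on the DTM by a correction farther out. Parametrizing balls by their outermost points makes the equation for the correction a smooth equation in a Banach space. Its linearization is an invertible Volterra operator. Throughout, $d\ge2$ and $p:=(d+3)/2$.

\subsection{Radial reduction and the reference density}

For a radial integrable function $g$ with finite first moment, and for $\kappa\ge0$, set
\[
V_g(\kappa,\tau):=\int(y_1-\kappa|y|^2-\tau)_+\,g(y)\,dy .
\]
If $g>0$ has total mass greater than $m$, set $\Phi_g(\kappa):=\min_\tau\{m\tau+V_g(\kappa,\tau)\}$. The function being minimized is convex. Its minimizer is the value of $\tau$ for which $\{y_1-\kappa|y|^2>\tau\}$ has mass $m$. For $\kappa=1/(2\rho)$ this set is a ball centered at $\rho e_1$, so a probability density satisfies
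\begin{equation}\label{eq:Phi}
mD_g(\rho e_1)^2=m\rho^2-2\rho\,\Phi_g(1/(2\rho)).
\end{equation}
We describe the ball by the endpoints $a<b$ of its diameter on the first axis:
\[
\kappa=\frac1{a+b},\qquad\tau=\frac{ab}{a+b}.
\]

For $z\in(-1,1]$, the substitution $\omega_1=1-(1-z)u$ gives
\begin{align*}
\Pi(z)&:=\int_{\Sp}(\omega_1-z)_+\,d\omega=(1-z)^{p-1}\Pi_0(z),\\
\Pi_0(z)&:=|\mathbb S^{d-2}|\int_0^1(1-u)\,u^{(d-3)/2}\bigl(2-(1-z)u\bigr)^{(d-3)/2}du .
\end{align*}
The function $\Pi_0$ is holomorphic off $(-\infty,-1]$. Hence
\[
\Lambda(\xi,\eta):=(1-\xi)^{p-1}(1+\xi\eta)^{1-p}\,\Pi_0\Bigl(\frac{\xi+\eta}{1+\xi\eta}\Bigr)
\]
is holomorphic near $\{|\xi|<1\}\times[0,1]$ and positive at the real points of this set. If $g$ is supported in $\{|y|>|a|\}$, polar coordinates give
\begin{equation}\label{eq:polar}
V_g=\int_{|a|}^b(1-s/b)^{p-1}\Lambda(a/s,s/b)\,s^dg(s)\,ds .
\end{equation}

Fix a smooth positive radial probability density $g_0$, proportional to $|y|^{-d-7/2}$ for large $|y|$, such that
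\[
\int_{|y|<1}g_0=m,\qquad\int_{y_1>1}g_0<m .
\]
To construct it, mix a smooth radial law on a thin shell with a small multiple of a fixed positive law having this tail, and rescale. The second condition holds because $d\ge2$, so the cap that the half-space cuts from the shell has vanishing mass as the shell becomes thin.

Let $r(\rho)$ be the radius function of $g_0$ at $\rho e_1$. Differentiating the mass constraint shows that $-r'(\rho)$ is the average of the first coordinate of the outer normal against a positive density on the sphere. Thus $|r'|<1$. Consequently $b=\rho+r(\rho)$ increases from $1$ to $\infty$ with positive derivative, while $a=\rho-r(\rho)$ increases from $-1$. The second condition on $g_0$ forces $a<1$.

Choose $1<a_*<b_0<b_1$ so that the ball of mass $m$ with $b=b_1$ has $a<-1/2$. From now on,
\[
|a|<a_*,\qquad b\ge b_0,\qquad t:=\log b,\qquad t_i:=\log b_i,\qquad\eps:=b^{-1/2}.
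\]
Call a function $G(z,\eps)$, with $z$ finite-dimensional, \emph{admissible} if it is smooth up to $\eps=0$ and $\partial_\eps G=\partial_\eps^3G=0$ there. This says that $G$ is even in $\eps$ up to $O(\eps^5)$. The property is preserved by differentiation and composition in $z$, and by solving nondegenerate implicit equations for $z$. It is also preserved by the change of variables between $(a,\eps)$ and
\[
(\tau,\sqrt\kappa)=\bigl(a(1+a\eps^2)^{-1},\,\eps(1+a\eps^2)^{-1/2}\bigr).
\]

\begin{lemma}[Regularity of the reference problem]\label{lem:base}
For radial $\varphi\in C_c^\infty(\R^d)$, the function $V_\varphi$ is admissible. For $\lambda$ near $1$, the function
\[
F_\lambda(a,\eps):=m\tau+\lambda V_{g_0}(\kappa,\tau)-\Phi_{\lambda g_0}(\kappa)
\]
is admissible with $z=(a,\lambda)$. There is an admissible function $a_\lambda(\eps)$, with $|a_1|\le1$, at which $F_\lambda=\partial_aF_\lambda=0$ and $\partial_a^2F_\lambda>0$.
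\end{lemma}

\begin{proof}
For $\eps>0$, integrals of smooth functions over balls depend smoothly on the balls. For small $\kappa$, the function $y_1-\kappa|y|^2$ has no critical point on the support of $\varphi$. So $V_\varphi$ is smooth in $(\kappa,\tau)$ up to $\kappa=0$, and hence admissible.

Choose $\delta>0$ so that $(1-\eta)^{p-1}\Lambda(\xi,\eta)$ has a convergent power series for $|\xi|,|\eta|\le2\delta$, and take $R>\max\{b_1,a_*/\delta\}$ large. Split $g_0$ into a smooth compactly supported function, a bounded function supported in $b_1\le|y|\le R$, and its power tail on $|y|>R$. The first part has been treated. By \eqref{eq:polar}, the second contributes a smooth function of $(a,1/b)$ near $1/b=0$.

For the tail, split \eqref{eq:polar} at $s=\delta b$. On $[\delta b,b]$, the substitution $s=b\eta$ gives $b^{-5/2}$ times an analytic function of $a/b$. On $[R,\delta b]$, integrate the power series term by term. The exponents of $s$ are half-integers, so no logarithm occurs. The result is an analytic function of $(a,1/b)$ plus $b^{-5/2}$ times an analytic function of $a/b$. Thus $V_{g_0}$ is admissible.

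Since $g_0>0$, we have $\partial_\tau^2V_{g_0}>0$ at the minimizer $\tau_\lambda(\kappa)$. This includes $\kappa=0$, where the second derivative is the marginal density of $y_1$ and $\tau_1(0)=\lim_{\kappa\downarrow0}\tau_1(\kappa)\in[-1,1]$. By the implicit function theorem, $\tau_\lambda(\kappa)$ and $\Phi_{\lambda g_0}(\kappa)$ are admissible. Near its zero set, $F_\lambda$ is $(\tau-\tau_\lambda(\kappa))^2$ times a positive smooth function.

At fixed $\eps$, the function $\tau-\tau_1(\kappa)$ has a nonzero $a$-derivative at its zero. For $\eps>0$ this follows from $db/d\rho>0$, and at $\eps=0$ the derivative equals $1$. The implicit function theorem and compactness of the range of $\eps$ give $a_\lambda$.
\end{proof}

\subsection{Invertibility of the linearized problem}

We may assume $N\ge3$. Set $\sigma:=N+1/4$, and let $X^s$ be the subspace of $C_b^s(\R)$ of functions vanishing for $t\le t_1$. Let $Y$ be the Banach algebra of functions
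\[
c_0+c_1e^{-t}+c_2e^{-2t}+e^{-5t/2}z(t),\qquad z\in C_b^{\sigma+p}([t_0,\infty)).
\]
Let $Y_0\subset Y$ consist of the functions vanishing on $[t_0,t_1]$, extended by zero to the left. An operator is \emph{causal} if it preserves vanishing on each half-line $(-\infty,T]$.

If $G$ is admissible, then $y\mapsto G(y(t),e^{-t/2})$ is a smooth map into $Y$, defined for those $y\in Y$ whose range is relatively compact in the domain of $G$. Indeed, for $y=P(\eps^2)+\eps^5z$ with $P$ quadratic,
\[
G(y,\eps)=G(P(\eps^2),\eps)+\eps^5z\int_0^1\partial_1G(P(\eps^2)+u\eps^5z,\eps)\,du .
\]
Taylor's formula handles the first term. The second is a composition with a smooth outer function, which acts smoothly on H\"older spaces.

For $\Theta\in C^\infty([0,1])$, define the causal operator
\[
T_\Theta h(t):=\int_{-\infty}^t(1-e^{v-t})^{p-1}\Theta(e^{v-t})\,e^{-5v/2}h(v)\,dv .
\]
Write $\Lambda(\xi,\eta)=\sum_{j\ge0}\xi^j\Lambda_j(\eta)$ and $T_0:=T_{\Lambda_0}$.

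\begin{lemma}[Mapping properties]\label{lem:T}
The operator $T_\Theta:X^\sigma\to Y_0$ is bounded. If $\Theta(1)=0$, it is bounded from $X^{\sigma-1}$ to $Y_0$. Both norms are controlled by a fixed $C^M$ norm of $\Theta$. Moreover, $T_0:X^\sigma\to Y_0$ is an isomorphism with causal inverse.
\end{lemma}

\begin{proof}
Let $P$ be the quadratic Taylor polynomial of $(1-\eta)^{p-1}\Theta(\eta)$ at zero. Then
\[
T_\Theta h(t)=\int_\R P(e^{v-t})e^{-5v/2}h(v)\,dv+e^{-5t/2}(k*h)(t),
\]
where
\[
k(v):=e^{5v/2}\bigl[\mathbf 1_{\{v>0\}}(1-e^{-v})^{p-1}\Theta(e^{-v})-P(e^{-v})\bigr].
\]
The first term is a linear combination of $1,e^{-t},e^{-2t}$ with coefficients bounded by a multiple of $\|h\|_\infty$. The function $k$ is smooth off zero, and it and its derivatives are $O(e^{-|v|/2})$ at infinity. Near zero it is a smooth function plus $v_+^{p-1}$ times a smooth function. Its Fourier transform is therefore a symbol of order $-p$, and of order $-p-1$ if $\Theta(1)=0$. The bounds follow from (F3).

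The operator $T_0$ convolves $e^{-5t/2}h$ with $\mathbf 1_{\{v>0\}}\Pi(e^{-v})$. For $\operatorname{Re}z>0$, the Laplace transform of this kernel is
\[
\int_0^1\Pi(\eta)\eta^{z-1}d\eta
=\frac1{z(z+1)}\int_{\Sp}(\omega_1)_+^{z+1}d\omega
=\frac{\mathcal M(z)}{z(z+1)(z+2)},
\]
where
\[
\mathcal M(z):=2\pi^{(d-1)/2}\frac{\Gamma((z+4)/2)}{\Gamma((z+d+1)/2)} .
\]
With $\mathcal D:=\partial_t(\partial_t+1)(\partial_t+2)$, it follows that
\[
\mathcal DT_0h=e^{-5t/2}\mathcal M(\partial_t-5/2)h .
\]
Both $\mathcal M$ and $1/\mathcal M$ are holomorphic for $\operatorname{Re}z>-3$. By Stirling's expansion, they grow at most polynomially for $\operatorname{Re}z\ge-11/4$, and on $\operatorname{Re}z=-5/2$ they are symbols of orders $3-p$ and $p-3$. By (F3) and the Paley--Wiener theorem, $\mathcal M(\partial_t-5/2)$ is a causal isomorphism from $X^\sigma$ to $X^{\sigma+p-3}$ with causal inverse.

It remains to show that $\mathcal D:Y_0\to e^{-5t/2}X^{\sigma+p-3}$ is an isomorphism with causal inverse. The unique solution of $\mathcal Dy=\phi$ that vanishes for $t\le t_1$ is a fixed linear combination of the functions
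\[
e^{-jt}\int_{-\infty}^te^{jv}\phi(v)\,dv
=e^{-jt}\int_\R e^{jv}\phi(v)\,dv-e^{-jt}\int_t^\infty e^{jv}\phi(v)\,dv,
\qquad j=0,1,2.
\]
The last terms are $O(e^{-5t/2})$, and the equation supplies three more derivatives than $\phi$ has. Hence $y\in Y_0$.
\end{proof}

For $h\in X^\sigma$, define the correction $g^h(y):=|y|^{-d-7/2}h(\log|y|)$. By \eqref{eq:polar},
\begin{equation}\label{eq:series}
V_{g^h}(a,t)=\sum_{j\ge0}a^j\,T_{\Lambda_j}(e^{-j\,\cdot}h)(t).
\end{equation}
We may substitute for $a$ any element of $Y$ with $\sup|a|<a_*$. Indeed, Cauchy's formula gives $\|a^j\|_Y\le Ca_*^j$, locally uniformly in $a$, and $\|\Lambda_j\|_{C^M}\le C(b_1/b_0)^j$. Multiplication by $e^{-jt}$ on $X^s$ has norm at most $b_1^{-j}$ times a polynomial in $j$. Since $a_*<b_0$, the series and all its derivatives in $a$ converge in $Y$. Thus \eqref{eq:series} and its $a$-derivative are smooth $Y$-valued functions of $(a,h)$.

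\begin{lemma}[The linearized operator]\label{lem:L}
The operator $Lh(t):=V_{g^h}(a_1(e^{-t/2}),t)$ is an isomorphism from $X^\sigma$ to $Y_0$.
\end{lemma}

\begin{proof}
Set $c_j:=\Lambda_j(1)/\Lambda_0(1)$ and $\Theta_j(\eta):=\Lambda_j(\eta)-c_j\eta^j\Lambda_0(\eta)$, so that $\Theta_j(1)=0$. Since $T_{\eta^j\Lambda_0}(e^{-j\,\cdot}h)=e^{-jt}T_0h$, we have $L=\varpi T_0+S$, where
\[
\varpi(t):=\frac{\Lambda(a_1e^{-t},1)}{\Lambda(0,1)},
\qquad
Sh:=\sum_{j\ge1}a_1^j\,T_{\Theta_j}(e^{-j\,\cdot}h).
\]
The function $\varpi$ is positive and admissible, hence invertible in $Y$. By Lemma~\ref{lem:T} and the preceding bounds, the series for $S$ converges in the norm of operators from $X^{\sigma-1}$ to $Y_0$. For $j\ge1$, multiplication by $e^{-jt}$ is compact from $X^\sigma$ to $X^{\sigma-1}$ by the Arzel\`a--Ascoli theorem.

Consequently $S':=T_0^{-1}\varpi^{-1}S$ is causal, bounded from $X^{\sigma-1}$ to $X^\sigma$, and compact on $X^\sigma$. By the Fredholm alternative, it suffices to show that $I+S'$ is injective.

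Suppose $h=-S'h\ne0$, and let $t_*$ be the infimum of its support. Write $\|\cdot\|_s$ for the H\"older norm on $(-\infty,t_*+\delta]$. Causality and a bounded extension from this half-line give $\|h\|_\sigma\le C\|h\|_{\sigma-1}$, with $C$ independent of $\delta$. Since $h$ vanishes to the left of $t_*$, we also have $\|h\|_{\sigma-1}\le C\delta\|h\|_\sigma$. For small $\delta$, it follows that $h=0$ on this half-line, a contradiction.
\end{proof}

\subsection{Solution of the nonlinear problem}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Let $\mathcal V$ be a two-dimensional space of smooth radial functions $\varphi$ supported in $B(0,1/2)$ with $\int\varphi=\int|y|^2\varphi=0$. Then $V_\varphi=0$ for every ball containing $B(0,1/2)$. For $(h,\varphi,\lambda)$ near $(0,0,1)$ in $X^\sigma\times\mathcal V\times\R$, the function
\[
g:=\lambda g_0+\varphi+g^h
\]
is positive and of class $C^N$, and it has finite third moment. Set
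\[
F(a,t):=m\tau+V_g(\kappa,\tau)-\Phi_{\lambda g_0}(\kappa)=F_\lambda+V_\varphi+V_{g^h}.
\]

We first solve $\partial_aF(a(t),t)=0$ for $a\in Y$. At $(h,\varphi,\lambda)=(0,0,1)$ and $a=a_1$, the derivative in $a$ is multiplication by $\partial_a^2F_1(a_1)$. This is invertible in $Y$ by Lemma~\ref{lem:base}. The implicit function theorem gives a solution $\widehat a$ near $a_1$, depending smoothly on $(h,\varphi,\lambda)$. Define
\[
\mathcal N(h,\varphi,\lambda)(t):=F(\widehat a(t),t).
\]
For $t\le t_1$ and $a$ near $a_1$, both $V_\varphi$ and $V_{g^h}$ vanish. Strict convexity of $F_\lambda$ near $a_1$ then forces $\widehat a=a_\lambda$ and $\mathcal N=0$ there. Hence $\mathcal N$ takes values in $Y_0$. For the same reason, $\mathcal N(0,0,\lambda)=0$.

Since $\partial_aF=0$ at $\widehat a$, the derivative of $\mathcal N$ in $h$ at $(0,0,1)$ is $L$. By Lemma~\ref{lem:L}, the equation $\mathcal N=0$ has a smooth solution $h(\varphi,\lambda)$ with $h(0,\lambda)=0$.

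We claim that, for this choice of $h$,
\begin{equation}\label{eq:samePhi}
\Phi_g(\kappa)=\Phi_{\lambda g_0}(\kappa)\qquad\text{for all }\kappa>0 .
\end{equation}
Along the curve $(\widehat a(t),t)$, both $F$ and $\partial_aF$ vanish. Differentiating along the curve shows that $\partial_tF$ vanishes too. In the coordinates $(\kappa,\tau)$, each point of the curve is thus a critical point of the convex function $\tau\mapsto m\tau+V_g(\kappa,\tau)$, with value $\Phi_{\lambda g_0}(\kappa)$. This proves \eqref{eq:samePhi} for $0<\kappa\le(\widehat a(t_0)+b_0)^{-1}$.

For larger $\kappa$, the minimizing ball of $\lambda g_0$ has $a<-1/2$ and $b\le b_0$, by monotonicity of its endpoints in $\rho$. Hence $V_g=\lambda V_{g_0}$ near that minimizer, and convexity gives \eqref{eq:samePhi} again.

It remains to normalize the mass. When $\varphi=0$ we have $\int g=\lambda$, so the equation $\int g=1$ determines a continuous function $\lambda(\varphi)$ near $\varphi=0$. On a small circle about the origin of $\mathcal V$, the odd continuous function $\lambda(\varphi)-\lambda(-\varphi)$ has a zero $\varphi_*$.

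Let $\mu$ and $\nu$ be the probability measures associated with $\varphi_*$ and $-\varphi_*$. Their densities differ by $2\varphi_*\ne0$ on $B(0,1/2)$. By \eqref{eq:Phi}, \eqref{eq:samePhi}, radial symmetry, and continuity, $D_\mu=D_\nu$ on $\R^d$. Local means of positive continuous densities are continuous, so (F1) gives $M_\mu=M_\nu$ everywhere.
\end{proof}

\end{document}
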